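\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amscd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Preconditioners for nearly incompressible elasticity]
{Auxiliary space preconditioners for nearly incompressible plane elasticity
with linear elements on unstructured triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65F08, 65N30, 65N55, 74B05}
\keywords{linear elasticity, preconditioning, auxiliary space, incompressible limit}

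\begin{abstract}
We give a preconditioner for the pure traction problem of plane elasticity,
discretized by conforming linear elements on a quasi-uniform triangulation of
a Lipschitz polygon. Its condition number is bounded independently of the mesh
size and of the constant Lam\'e coefficients $\mu>0$, $\lambda\ge0$. No inf-sup
condition is needed. If the mesh has $N$ triangles and is a uniform refinement
of an arbitrary fixed triangulation, the preconditioner is built and applied in
$O(N)$ operations. On a general quasi-uniform mesh, with
$\Lambda=\lambda/\mu\ge2$, it is built in $O(N\Lambda^{1/2})$ and applied in
$O(N\log\Lambda)$ operations, and a variant solves the system to fixed accuracy
in $O(N\Lambda^{1/4}\log\Lambda)$ operations, set-up included.
\end{abstract}

\maketitle

\section{Introduction}

Iterative solvers for elasticity tend to slow down when the ratio
$\Lambda=\lambda/\mu$ of the Lam\'e coefficients is large. For locking-free
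discretizations this difficulty has been overcome by multigrid
\cite{FMSW,LWC,Schoberl}, by overlapping Schwarz methods \cite{DW}, and by
reduction to a Stokes solve \cite{AHLZ}; see \cite{AGKZ,CHH,FZ} for
discontinuous, mixed and cell-centered schemes. The results for conforming
displacements rely on a discrete inf-sup condition, and the multigrid methods
also on divergence-free fields with small support. They cover linear elements
on Powell--Sabin splits \cite{FMSW}. On a general triangulation, linear
elements have neither property.

This paper concerns the standard linear element, with exact integration, for
the planar pure traction problem. Brannick and Cho \cite{BC} used generalized
finite elements to construct an auxiliary space preconditioner $B$ for the
stiffness operator $A_{LE}$. On quasi-uniform meshes of a convex polygon they
proved $\kappa(BA_{LE})\lesssim\lambda$ for fixed $\mu$. This growth is sharp
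for their preconditioner, as a comparison of the fields $(x_2,x_1)$ and
$(x_1,x_2)$ shows, and they report condition numbers near $8\cdot10^3$ at
$\lambda=1000$. We remove the factor $\lambda$ without changing the
discretization. For constant Lam\'e coefficients and every quasi-uniform
triangulation of a Lipschitz polygon, which may be nonconvex and have holes,
we construct $B$ with
\[
\kappa(BA_{LE})\le C ,
\]
where $C$ depends only on the polygon and on the quasi-uniformity constant
(Theorem~\ref{thm:kappa}).

Such a bound is useful only if $B$ is cheap. Suppose that the mesh arises from
a quasi-uniform triangulation with $M$ triangles by cutting each triangle into
$n^2$ congruent ones. The case $n=1$ is that of an arbitrary quasi-uniform
mesh. Put $N=n^2M$ and $m=\min\{M,1+\Lambda/n^2\}$. Then $B$ is built and
applied in
\[
O\big(N(1+n^{-1}\sqrt m)\big)\qquad\text{and}\qquad
O\big(N(1+n^{-1}\log(1+m))\big)
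\]
operations, respectively (Theorem~\ref{thm:cost}). On uniform refinements of
any fixed triangulation both counts are $O(N)$, uniformly in $\Lambda$. For
$n=1$ and $\Lambda\ge2$, the total work for a solve to fixed accuracy is
$O(N\Lambda^{1/4}\log\Lambda)$ (Corollary~\ref{cor:work}). In comparison, a
linear-cost preconditioner with $\kappa\eqsim\Lambda$ gives
$O(N\Lambda^{1/2})$, and nested dissection \cite{LRT} gives $O(N^{3/2})$. We
know of no earlier bounds of this kind for linear elements on unstructured
triangulations. The results concern the solution of the discrete system; they
do not cure the locking of the element \cite{BS}.

Our auxiliary space \cite{Nep,Xu} consists of vectors attached to the edges,
which stand for differences of the displacement. The divergence on a triangle
can be computed from the two edges at any of its corners. We penalize all three
of the resulting expressions, and we do not require the edge vectors to be
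differences of nodal values. The penalty still controls their circulation, so a
displacement can be recovered stably. Inside a uniformly subdivided triangle,
the auxiliary problem splits into scalar equations in one dimension.

Several ingredients come from earlier work. The recovery of the displacement is
a discrete regular decomposition in the sense of Hiptmair and Xu \cite{HX},
here with a trace-free regular part. We compute it by a telescoping sum of the
kind used in \cite{BPX}. The one-dimensional problems reflect the description
of splines on cross-cut partitions by ridge functions \cite{CW}. Schwarz
methods without a coarse space are familiar from parabolic problems \cite{Cai},
and the balancing of elimination against iteration is used for trusses in
\cite{KPSZ}.

Section~2 describes the problem and the meshes. Section~3 introduces the
auxiliary space and compares it with the displacement space. The preconditioner
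and its condition number are treated in Section~4, and its cost in Section~5.

\section{Linear Elasticity}

Let $\Omega\subset\R^2$ be a bounded connected polygon with Lipschitz boundary,
and let $O_1,\dots,O_b$, $b\ge0$, be its holes. After a translation and a
dilation, $\overline\Omega\subset D:=(0,1)^2$. For constants $\mu>0$ and
$\lambda\ge0$, the pure traction problem reads
\[
-\dv\big(2\mu\varepsilon(u)+\lambda(\dv u)\Id\big)=f\ \text{ in }\Omega,\qquad
\big(2\mu\varepsilon(u)+\lambda(\dv u)\Id\big)\mathbf n=g\ \text{ on }\partial\Omega,
\]
where $\varepsilon(u)$ is the symmetric part of $\nabla u=(\partial_ju_i)$ and
$\mathbf n$ is the outer normal. The loads are assumed to do no work on the
space $\RM$ of rigid motions. The associated bilinear form is
\[
a_{LE}(u,v)=\int_\Omega\big(2\mu\,\varepsilon(u):\varepsilon(v)
+\lambda\dv u\,\dv v\big)\,dx .
\]

Let $\T_H$ be a conforming triangulation of $\Omega$ with $M$ triangles and
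largest diameter $H$. We assume that each triangle contains a disc of radius
$\sigma H$, where $\sigma>0$. For an integer $n\ge1$, let $\T_h$ be obtained by
cutting each triangle into $n^2$ congruent triangles along lines parallel to
its sides. Put $h=H/n$ and $N=n^2M$. Thus $n=1$ gives any quasi-uniform mesh,
and $n=2^j$ gives $j$ steps of the usual uniform refinement. Triangles and
edges belong to $\T_h$ unless they are called coarse.

Let $\V$ be the space of continuous piecewise linear vector fields on $\T_h$,
let $Q_{\RM}$ be the $L^2$ projection onto $\RM$, and let
$\V_\perp=(\Id-Q_{\RM})\V$. The discrete problem is to find $u\in\V_\perp$ with
\begin{equation}\label{eq:problem}
a_{LE}(u,v)=\int_\Omega f\cdot v\,dx+\int_{\partial\Omega}g\cdot v\,ds
\qquad\forall v\in\V_\perp .
\end{equation}
We write $A_{LE}:\V_\perp\to\V_\perp'$ for its operator, and
$\Lambda=\lambda/\mu$.

The constants in $\lesssim$, $\eqsim$ and $O(\cdot)$ depend only on $\Omega$
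and $\sigma$. In particular they do not depend on $M$, $n$, $\lambda$ or $\mu$,
and $N\eqsim h^{-2}$. The symbol $\|\cdot\|_0$ denotes an $L^2$ norm, and
$\|\cdot\|_{-1}$ the norm of $H^{-1}(\R^2)$. For vectors,
$x\times y=x_1y_2-x_2y_1$. For a $2\times2$ matrix field $Z$ we set
$\curl Z=\partial_1(Ze_2)-\partial_2(Ze_1)$, so that $\curl\nabla u=0$.
Operation counts refer to exact arithmetic.

\section{An auxiliary space of edge fields}

An \emph{edge field} $\delta$ assigns to each oriented edge $E$ a vector
$\delta_E\in\R^2$, which changes sign with the orientation. Let $\W$ be the
space of edge fields, with $|\delta|^2=\sum_E|\delta_E|^2$. For $u\in\V$, let
$(Gu)_E$ be the value of $u$ at the head of $E$ minus its value at the tail.
By scaling, $|Gu|\eqsim\|\nabla u\|_0$. For a matrix field $Z$ define the edge
field $IZ$ by
\[
(IZ)_E=\int_E Ze_1\,dx_1+Ze_2\,dx_2 .
\]

\subsection{Corner divergences}
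Let $t_1,t_2,t_3$ be the edge vectors of a triangle $T$, taken
counterclockwise, and let $\delta_1,\delta_2,\delta_3$ be the values of
$\delta$ on these edges. Indices are read modulo $3$, so that
$t_i\times t_{i+1}=2|T|$. To the corner between $t_i$ and $t_{i+1}$ we attach
\[
\alpha_{T,i}(\delta)=\frac{\delta_i\times t_{i+1}}{2|T|},\qquad
\beta_{T,i}(\delta)=\frac{t_i\times\delta_{i+1}}{2|T|},\qquad
c_{T,i}=\alpha_{T,i}+\beta_{T,i}.
\]
Let $\omega=\omega(\delta)$ be the piecewise constant vector field with values
$\omega_T=(\delta_1+\delta_2+\delta_3)/|T|$.

\begin{lemma}\label{lem:corner}
The following hold on every triangle $T$.
\begin{enumerate}
\item[(a)] If $\delta_i=Zt_i$ for a constant matrix $Z$, then
$c_{T,i}(\delta)=\tr Z$ for all $i$. In particular $c_{T,i}(Gu)=\dv u|_T$.
\item[(b)] $h|\omega_T|\lesssim\sum_i|c_{T,i}(\delta)|$.
\item[(c)] $|T|\sum_i\big(\alpha_{T,i}(\delta)^2+\beta_{T,i}(\delta)^2\big)
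\eqsim\sum_i|\delta_i|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the identity $Zx\times y+x\times Zy=(\tr Z)\,x\times y$. Since
$t_1+t_3=-t_2$,
\begin{align*}
2|T|(c_{T,1}-c_{T,2})
&=\delta_1\times t_2+t_1\times\delta_2-\delta_2\times t_3-t_2\times\delta_3\\
&=(\delta_1+\delta_2+\delta_3)\times t_2 .
\end{align*}
Thus $c_{T,i}-c_{T,i+1}=\frac12\,\omega_T\times t_{i+1}$ for each $i$. By shape
regularity, $(x\times t_i)^2+(x\times t_j)^2\eqsim h^2|x|^2$ for $i\ne j$. With
$x=\omega_T$ this gives (b). With $x=\delta_i$, which occurs in $\alpha_{T,i}$
and $\beta_{T,i-1}$, it gives (c).
\end{proof}

We next extend $\omega$ to the plane by a reflection. At each vertex $z$ of
$\Omega$, choose points $z^-\in\Omega$ and $z^+\notin\overline\Omega$ on the
bisector, at a small fixed distance from the lines of the two adjacent sides.
Each side $zw$ then bounds two trapezoids $zww^\pm z^\pm$, which we cut along
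$zw^\pm$. The distance is chosen, depending only on $\Omega$, so that the
trapezoids lie in $D$ and do not overlap. Let $\mathcal C$ be the union of the
inner trapezoids. Let $\Phi$ be the piecewise affine map on $\mathcal C$ with
$\Phi(z)=z$ and $\Phi(z^-)=z^+$. It is bi-Lipschitz onto the union of the outer
trapezoids, and it fixes $\partial\Omega$. Let $\chi$ be the continuous
piecewise linear function on $\overline\Omega$ that equals $1$ on
$\partial\Omega$ and vanishes at the points $z^-$ and outside $\mathcal C$. Let
$\chi_k$ be the part of $\chi$ adjacent to $\partial O_k$.

Denote by $\pi_k(\delta)$ the sum of the $\delta_E$ along $\partial O_k$, taken
counterclockwise, and set
\begin{gather*}
\gamma_k(\delta)=\pi_k(\delta)+\int_\Omega\chi_k\,\omega\,dx,\qquad
\Gamma\delta=(\gamma_1(\delta),\dots,\gamma_b(\delta))\in\R^{2b},\\
r(\delta)^2=\sum_{T}|T|\sum_{i=1}^3c_{T,i}(\delta)^2+h^2|\Gamma\delta|^2 .
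\end{gather*}
Define the vector field $\tilde\omega$, supported in $D$, by requiring for all
scalar functions $\psi\in L^2(\R^2)$ that
\begin{equation}\label{eq:ext}
\int_{\R^2}\tilde\omega\,\psi
=\int_\Omega\omega\,\big(\psi-\chi\cdot(\psi\circ\Phi)\big)
+\sum_{k=1}^b\frac{\gamma_k(\delta)}{|O_k|}\int_{O_k}\psi .
\end{equation}
Outside $\Omega$, the field $\tilde\omega$ is the sum of
$-(\chi\omega/|\det\nabla\Phi|)\circ\Phi^{-1}$ on $\Phi(\mathcal C)$ and of the
constants $\gamma_k/|O_k|$ on the holes.

\begin{lemma}\label{lem:ext}
We have $\tilde\omega=\omega$ in $\Omega$,
$\int_{O_k}\tilde\omega=\pi_k(\delta)$, and
\[
\|\tilde\omega\|_{-1}\lesssim|\delta|,\qquad
h\|\tilde\omega\|_0\lesssim r(\delta)\lesssim|\delta| .
\]
If $\delta=Gu$, then $\tilde\omega=0$ and $r(\delta)^2=3\|\dv u\|_0^2$.
\end{lemma}

\begin{proof}
The two identities follow from \eqref{eq:ext}, on taking $\psi$ supported in
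$\Omega$ and $\psi=1_{O_k}$. Let $X$ be the matrix field whose rows are lowest
order N\'ed\'elec fields and for which $IX=\delta$. Then $\curl X=\omega$ and
$\|X\|_0\lesssim|\delta|$. With $\tau$ the positively oriented unit tangent,
Green's formula gives, for $\psi\in H^1(\Omega)$,
\[
\Big|\int_\Omega\omega\psi\,dx-\int_{\partial\Omega}\psi X\tau\,ds\Big|
=\Big|\int_\Omega(\partial_2\psi\,Xe_1-\partial_1\psi\,Xe_2)\,dx\Big|
\lesssim|\delta|\,\|\nabla\psi\|_0 .
\]
For $\psi=\chi_k$ the left side is $|\gamma_k|$, so
$|\Gamma\delta|\lesssim|\delta|$. For $\psi\in H^1(\R^2)$, the function
$\psi-\chi\cdot(\psi\circ\Phi)$ belongs to $H^1_0(\Omega)$ and has norm
$\lesssim\|\psi\|_{H^1}$. Hence $\|\tilde\omega\|_{-1}\lesssim|\delta|$.

Next, $\|\tilde\omega\|_0\lesssim\|\omega\|_{0,\Omega}+|\Gamma\delta|$, and
Lemma~\ref{lem:corner}(b) gives $h\|\tilde\omega\|_0\lesssim r(\delta)$. Part
(c) of that lemma and the bound on $\Gamma$ give $r(\delta)\lesssim|\delta|$.
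Finally, if $\delta=Gu$ then $\omega=0$ and all $\pi_k=0$, and part (a)
applies.
\end{proof}

\subsection{A multilevel splitting}
The next construction lives on Cartesian grids that are unrelated to $\T_h$.
Let $h_j=2^{-j}$, and let $J\ge0$ be the least integer with $h_J\le h$. Let
$\varphi$ be the centered cubic B-spline. It is nonnegative, even, supported in
$[-2,2]$, and has integral one and a Lipschitz second derivative. Moreover
$\sum_i\varphi(t-i)=1$ and $\sum_ii\,\varphi(t-i)=t$. We use the same letter
for an integral operator and its kernel, and define on the real line
\[
S_j(t,s)=h_j^{-1}\sum_{i\in\mathbb Z}\varphi(t/h_j-i)\,\varphi(s/h_j-i).
\]
This kernel is symmetric, vanishes for $|t-s|\ge4h_j$, and satisfies
$\int S_j(t,s)\,dt=1$ and $\int tS_j(t,s)\,dt=s$. Consequently, for $j\ge1$,
\[
L_j(t,s)=\int_{-\infty}^t(t-t')\,(S_j-S_{j-1})(t',s)\,dt'
\]
vanishes for $|t-s|\ge8h_j$, and $(L_jv)''=S_jv-S_{j-1}v$. In the plane set
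\[
R^1_j=L_j\otimes S_j,\qquad R^2_j=S_{j-1}\otimes L_j\qquad(1\le j\le J),
\]
where the first factor acts on $x_1$ and the second on $x_2$. Set also
\[
R^1_0w(x)=\int_0^{x_1}(x_1-t)\,\big[(S_0\otimes S_0)w\big](t,x_2)\,dt,
\qquad R^2_0=0,
\]
and $R^\nu=\sum_{j=0}^JR^\nu_j$ for $\nu=1,2$.

\begin{lemma}\label{lem:multi}
For $w\in L^2(\R^2)$ and $\nu=1,2$,
\begin{gather*}
\partial_1^2R^1w+\partial_2^2R^2w=(S_J\otimes S_J)w,\\
\|\nabla R^\nu w\|_{0,D}\lesssim\|w\|_{-1},\qquad
\|\nabla^2R^\nu w\|_{0,D}\lesssim\|w\|_0 .
\end{gather*}
\end{lemma}

\begin{proof}
For $j\ge1$ we have
$\partial_1^2R_j^1+\partial_2^2R_j^2=S_j\otimes S_j-S_{j-1}\otimes S_{j-1}$,
and the identity follows by summation. On $D$, the function
$(S_0\otimes S_0)w$ is a combination of sixteen fixed polynomials with
coefficients $\lesssim\|w\|_{-1}$. So the term $j=0$ satisfies both bounds.

Let $j\ge1$ and drop $\nu$. By scaling, the kernel $R_j(x,y)$ is supported in
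$|x-y|\lesssim h_j$, and its derivatives of order $k\le3$ are
$\lesssim h_j^{-k}$. The function $L_j1$ is bounded and has second derivative
$S_j1-S_{j-1}1=0$, so it is constant. Therefore $R_j1$ is constant.

Fix multi-indices $a,a'$ with $|a|\ge1$ and $|a|+|a'|=2$, and let
$U_j(x,y)=\partial_x^a\partial_y^{a'}R_j(x,y)$. This kernel is
$\lesssim h_j^{-2}$ and has Lipschitz constant $\lesssim h_j^{-3}$. Moreover
\[
\int U_j(x,y)\,dx=0,\qquad\int U_j(x,y)\,dy=0 .
\]
The first integral vanishes since $a\ne0$. The second vanishes for the same
reason if $a'\neq0$, and because $R_j1$ is constant if $a'=0$. For $i\le j$ the
kernel of $U_iU_j^*$ is therefore
\[
\int\big(U_i(x,y)-U_i(x,z)\big)\,U_j(z,y)\,dy .
\]
It is $\lesssim h_jh_i^{-3}$ and supported in $|x-z|\lesssim h_i$. By Schur's
test, $\|U_iU_j^*\|\lesssim h_j/h_i$ on $L^2(\R^2)$. The same argument applies
to $U_i^*U_j$, and the case $i>j$ follows by taking adjoints. Thus
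\[
\|U_iU_j^*\|+\|U_i^*U_j\|\lesssim2^{-|i-j|}.
\]
By the Cotlar--Stein lemma \cite[Ch.~VII, \S2]{Stein}, such a bound implies
$\|\sum_{j=1}^JU_j\|\lesssim1$, uniformly in $J$.

The case $|a|=2$ gives the bound for $\nabla^2R^\nu w$. For the other bound,
write $w=w_0+\partial_1w_1+\partial_2w_2$ with
$\sum_k\|w_k\|_0\lesssim\|w\|_{-1}$. The case $|a|=|a'|=1$ handles $w_1$ and
$w_2$. For $w_0$, sum the estimates
$\|\nabla R_jw_0\|_0\lesssim h_j\|w_0\|_0$.
\end{proof}

\subsection{Spectral Equivalence}
We can now recover a displacement from an edge field in a way that preserves
the smallness of the divergence.

\begin{proposition}\label{prop:P}
There is a linear map $P:\W\to\V$, independent of $\lambda$ and $\mu$, such
that $PGv-v$ is constant for every $v\in\V$, and
\[
\|\nabla P\delta\|_0\lesssim|\delta|,\qquad
\|\dv P\delta\|_0\lesssim r(\delta)\qquad\forall\delta\in\W .
\]
\end{proposition}

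\begin{proof}
We construct fields $Z$ and $Y$ with $\curl(Z+Y)=\tilde\omega$ in $D$, where
$Z$ is smooth and trace-free and $Y$ is small.

\emph{The trace-free part.} Apply $R^\nu$ componentwise, and put
$F=R^1\tilde\omega$ and $F'=R^2\tilde\omega$. Define
\[
Z=\begin{pmatrix}-\partial_2F'_1&\partial_1F_1\\
-\partial_2F'_2&\partial_1F_2\end{pmatrix}
-\nabla\begin{pmatrix}F_2\\-F'_1\end{pmatrix}.
\]
Then $\tr Z=0$ and
$\curl Z=\partial_1^2F+\partial_2^2F'=(S_J\otimes S_J)\tilde\omega$.
Lemmas~\ref{lem:ext} and~\ref{lem:multi} give
\[
\|Z\|_{0,D}\lesssim|\delta|,\qquad
h\|\nabla Z\|_{0,D}\lesssim r(\delta)\lesssim|\delta| .
\]
For an edge $E$ of $T$, the scaled trace inequality gives
$|(IZ)_E|\lesssim\|Z\|_{0,T}+h\|\nabla Z\|_{0,T}$. Hence
$|IZ|\lesssim|\delta|$. The mean $Z_T$ of $Z$ over $T$ is trace-free, so
$c_{T,i}(IZ)=c_{T,i}(I(Z-Z_T))$ by Lemma~\ref{lem:corner}(a). By part (c) of
that lemma and the trace and Poincar\'e inequalities,
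\begin{equation}\label{eq:Z}
\sum_T|T|\sum_ic_{T,i}(IZ)^2\lesssim h^2\|\nabla Z\|_{0,\Omega}^2
\lesssim r(\delta)^2 .
\end{equation}

\emph{The small part.} Let
$L_*(t,s)=1_{\{s<t\}}-\int_{-\infty}^tS_J(t',s)\,dt'$. This kernel is bounded
by one and vanishes for $|t-s|\ge4h_J$, and $(L_*v)'=v-S_Jv$. Define $Y$ by its
columns,
\[
Ye_1=-(S_J\otimes L_*)\tilde\omega,\qquad Ye_2=(L_*\otimes\Id)\tilde\omega .
\]
Then $\curl Y=\tilde\omega-(S_J\otimes S_J)\tilde\omega$. The column $Ye_1$ is
continuous and is Lipschitz in $x_2$. The column $Ye_2$ is Lipschitz in $x_1$
for almost every $x_2$. So $IY$ is well defined, and by Fubini's theorem
Green's formula holds for $Y$ on every polygon.

The value $(IY)_E$ is bounded by $Ch^2$ times the supremum of $|\tilde\omega|$
within distance $Ch$ of $E$. This supremum is
$\lesssim|\Gamma\delta|+\max|\omega_T|$, where $T$ ranges over the triangles
for which $T$ or $\Phi(T\cap\mathcal C)$ comes within $Ch$ of $E$. Both sets
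have diameter $\lesssim h$, so each $T$ occurs for $O(1)$ edges. There are
$O(h^{-2})$ edges, and Lemma~\ref{lem:corner}(b) gives
\begin{equation}\label{eq:Y}
|IY|^2\lesssim h^4\sum_T|\omega_T|^2+h^2|\Gamma\delta|^2\lesssim r(\delta)^2 .
\end{equation}

\emph{The displacement.} Let $\eta=\delta-IZ-IY$. By Green's formula and
Lemma~\ref{lem:ext}, the circulation of $\eta$ around a triangle $T$ is
$|T|\omega_T-\int_T\tilde\omega=0$. Its circulation around a hole is
$\pi_k(\delta)-\int_{O_k}\tilde\omega=0$. The triangles and the holes are all
the bounded faces of the connected plane graph formed by the edges, so $\eta$
has zero circulation around every cycle. Hence $\eta=Gu$ for a unique
$u\in\V$ that vanishes at a fixed vertex. We set $P\delta=u$.

Now $\|\nabla u\|_0\eqsim|\eta|\lesssim|\delta|$. By Lemma~\ref{lem:corner},
\eqref{eq:Z} and \eqref{eq:Y},
\[
3\|\dv u\|_0^2=\sum_T|T|\sum_ic_{T,i}(\delta-IZ-IY)^2\lesssim r(\delta)^2 .
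\]
If $\delta=Gv$, then $\tilde\omega=0$. Thus $Z=Y=0$ and $Gu=Gv$.
\end{proof}

\section{Preconditioning for Linear Elasticity}

We use two standard results. For the first see \cite{Nitsche} and
\cite[Lemma~3.1]{AHLZ}, and for the second \cite{Nep,Xu}.

\begin{proposition}[Korn inequality]\label{prop:korn}
If $v\in H^1(\Omega)^2$ is $L^2$-orthogonal to $\RM$, then
$\|\nabla v\|_0\lesssim\|\varepsilon(v)\|_0$.
\end{proposition}

\begin{lemma}[Auxiliary Space Lemma]\label{lem:asl}
Let $A:V\to V'$ and $\widehat A:W\to W'$ be symmetric positive definite
operators on finite-dimensional spaces, and let $\Pi:W\to V$ be linear. Suppose
that $\|\Pi w\|_A^2\le c_1\|w\|_{\widehat A}^2$ for all $w\in W$, and that
every $v\in V$ equals $\Pi w$ for some $w$ with
$\|w\|_{\widehat A}^2\le c_0\|v\|_A^2$. Then the spectrum of
$\Pi\widehat A^{-1}\Pi^*A$ lies in $[c_0^{-1},c_1]$.
\end{lemma}

On $\W$ consider the forms
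\begin{align}
a_0(\delta,\delta)&=\sum_T|T|\sum_{i=1}^3
\Big(\mu\big(\alpha_{T,i}(\delta)^2+\beta_{T,i}(\delta)^2\big)
+\lambda\,c_{T,i}(\delta)^2\Big),\label{eq:a0}\\
a_W(\delta,\delta)&=a_0(\delta,\delta)+\lambda h^2|\Gamma\delta|^2,\notag
\end{align}
with operators $A_0$ and $A_W$. By Lemma~\ref{lem:corner}(c),
\begin{equation}\label{eq:aW}
a_W(\delta,\delta)\eqsim\mu|\delta|^2+\lambda\,r(\delta)^2 .
\end{equation}

The form $a_0$ is a mass term plus a multiple of a first order difference term.
Its inverse can therefore be localized, without a coarse space, at the scale
\[
\ell=\max\{H,\ h\sqrt\Lambda\}.
\]
Let $\theta_p$ be the bilinear nodal functions of the grid $\ell\mathbb Z^2$
whose supports meet $\overline\Omega$. Let $\Omega_p$ be the union of the
closed coarse triangles that meet $\operatorname{supp}\theta_p$. Let
$\W_p\subset\W$ consist of the fields that vanish on all edges not contained in
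$\Omega_p$, and let $\iota_p:\W_p\to\W$ be the inclusion. Define
\[
B_0=\sum_p\iota_p(\iota_p^*A_0\iota_p)^{-1}\iota_p^*,\qquad
B_W=\big(B_0^{-1}+\lambda h^2\Gamma^*\Gamma\big)^{-1}.
\]

\begin{lemma}\label{lem:schwarz}
The operator $B_0$ is positive definite, and
$\langle B_W^{-1}\delta,\delta\rangle\eqsim a_W(\delta,\delta)$ for all
$\delta\in\W$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:asl} to the summation map $\prod_p\W_p\to\W$. Since
$H\le\ell$, each triangle meets $O(1)$ of the sets $\Omega_p$. Hence
\[
a_0\Big(\sum_p\delta^p,\sum_p\delta^p\Big)\lesssim\sum_pa_0(\delta^p,\delta^p)
\qquad\text{whenever }\delta^p\in\W_p .
\]
Conversely, given $\delta$, let $\delta^p_E=\theta_p(x_E)\delta_E$, where $x_E$
is the midpoint of $E$. Then $\delta^p\in\W_p$ and $\sum_p\delta^p=\delta$.
Consider a corner at which $\alpha$ is formed from the edge $E$ and $\beta$
from the edge $E'$. There
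\begin{gather*}
\alpha(\delta^p)=\theta_p(x_E)\alpha(\delta),\qquad
\beta(\delta^p)=\theta_p(x_{E'})\beta(\delta),\\
c(\delta^p)=\theta_p(x_E)\,c(\delta)
+\big(\theta_p(x_{E'})-\theta_p(x_E)\big)\beta(\delta).
\end{gather*}
We have $\sum_p\theta_p^2\le1$ and
$\lambda\sum_p|\theta_p(x_{E'})-\theta_p(x_E)|^2\lesssim\lambda h^2/\ell^2\le\mu$.
Thus $\sum_pa_0(\delta^p,\delta^p)\lesssim a_0(\delta,\delta)$. It follows that
$B_0$ is positive definite and that
$\langle B_0^{-1}\delta,\delta\rangle\eqsim a_0(\delta,\delta)$. Adding
$\lambda h^2|\Gamma\delta|^2$ to both sides completes the proof.
\end{proof}

With $\Pi=(\Id-Q_{\RM})P$, the preconditioner is $B=\Pi B_W\Pi^*$:
\[
\begin{CD}
\W @<{B_W}<< \W'\\
@V{\Pi}VV @AA{\Pi^*}A\\
\V_\perp @<<{B}< \V_\perp'
\end{CD}
\]

\begin{theorem}\label{thm:kappa}
Let $\Omega$ be a Lipschitz polygon and $\T_h$ a quasi-uniform triangulation as
in Section~2, with any $n\ge1$. For all constants $\mu>0$ and $\lambda\ge0$,
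the operator $A_{LE}$ of the pure traction problem \eqref{eq:problem} satisfies
\[
\kappa(BA_{LE})\le C,
\]
where $C$ depends only on $\Omega$ and $\sigma$.
\end{theorem}

\begin{proof}
Rigid motions lie in the kernel of $a_{LE}$. By Proposition~\ref{prop:P} and
\eqref{eq:aW},
\[
a_{LE}(\Pi\delta,\Pi\delta)\le2\mu\|\nabla P\delta\|_0^2
+\lambda\|\dv P\delta\|_0^2\lesssim a_W(\delta,\delta).
\]
If $v\in\V_\perp$, then $\Pi Gv=v$, because constants are rigid motions. By
\eqref{eq:aW}, Lemma~\ref{lem:ext} and the Korn inequality,
\[
a_W(Gv,Gv)\eqsim\mu\|\nabla v\|_0^2+\lambda\|\dv v\|_0^2\lesssim a_{LE}(v,v).
\]
By Lemma~\ref{lem:schwarz}, both estimates remain true with $a_W$ replaced by
the form of $B_W^{-1}$. Lemma~\ref{lem:asl} now applies with
$\widehat A=B_W^{-1}$.
\end{proof}

By the Sherman--Morrison--Woodbury formula, $B$ is evaluated as follows. The
third step is absent when $\Omega$ is simply connected.

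\begin{algorithm}\label{alg}
Given a residual $\rho\in\V_\perp'$:
\begin{enumerate}
\item Compute $\xi=\Pi^*\rho$.
\item Compute $\delta=B_0\xi$ by solving the problems on the spaces $\W_p$.
\item Replace $\delta$ by
$\delta-\lambda h^2B_0\Gamma^*(\Id+\lambda h^2\Gamma B_0\Gamma^*)^{-1}\Gamma\delta$.
\item Return $B\rho=\Pi\delta$.
\end{enumerate}
\end{algorithm}

\section{Computational cost}

We count the operations in Algorithm~\ref{alg}, beginning with the transfer
operators.

\begin{lemma}\label{lem:costP}
The maps $\Gamma$ and $\Pi$ and their adjoints can be set up and applied in
$O(N)$ operations.
\end{lemma}

\begin{proof}
The values $\omega_T$ and $\gamma_k$ cost $O(N)$. The set $D$ contains $4^j$
squares of the grid $h_j\mathbb Z^2$, and $\sum_{j\le J}4^j\lesssim N$. On each
square of the finest grid, compute the moments of $\tilde\omega$ against the
polynomials of degree at most $3$ in each variable. A triangle $T$ contributes
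to $\tilde\omega$ an affine function on each of $O(1)$ polygons, which have
$O(1)$ sides and diameter $\lesssim h$. Each hole contributes a constant on a
fixed polygon. So these moments cost $O(N)$. The moments on a square of a
coarser grid are combinations of those on its four children.

For $j\ge1$, the kernel $R_j^\nu(x,y)$ is a polynomial on each product of two
squares of the $j$th grid. It has degree at most $5$ in each component of $x$
and at most $3$ in each component of $y$. Hence, on each square,
$R_j^\nu\tilde\omega$ is a polynomial determined by $O(1)$ of the moments. The
same holds for $j=0$. Summing from the coarsest grid to the finest gives $F$
and $F'$ as piecewise polynomials in $O(N)$ operations. Each edge meets $O(1)$
squares of the finest grid, so $IZ$ costs $O(N)$.

As shown before \eqref{eq:Y}, the matrix that takes the values $\omega_T$ and
$\gamma_k$ to $IY$ has $O(N)$ nonzero entries. Each of them is an integral of a
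piecewise polynomial of bounded degree over $O(1)$ polytopes of bounded
complexity. Finally, $u$ is obtained from $\eta$ by summation along a spanning
tree, and $Q_{\RM}$ has rank three.

Altogether, $\Gamma$ and $\Pi$ are computed by $O(N)$ additions and
multiplications by precomputed scalars. The transposed steps, taken in reverse
order, compute the adjoints at the same cost.
\end{proof}

The uniform subdivision is used only in the next lemma. We need the nested
dissection theorem \cite{LRT}: a symmetric positive definite matrix whose graph
is planar, with $k$ vertices, has an ordering for which the Cholesky factor has
$O(k\log(1+k))$ nonzero entries, and the ordering and the factor are computed
in $O(k^{3/2})$ operations. The same holds when each vertex carries a bounded
number of unknowns.

\begin{lemma}\label{lem:strips}
Let $\Omega_p$ consist of $M_p$ coarse triangles. After a set-up of
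$O(n^2M_p+nM_p^{3/2})$ operations, a system with the operator
$\iota_p^*A_0\iota_p$ can be solved exactly in $O(n^2M_p+nM_p\log(1+M_p))$
operations.
\end{lemma}

\begin{proof}
Let $K$ be a coarse triangle, $z$ one of its vertices, and $\zeta$ the
barycentric coordinate of $z$. For $1\le q\le n$ consider the strip
\[
\Sigma(K,z,q)=\{x\in K:\ q-1\le n(1-\zeta(x))\le q\}.
\]
It is a row of $2q-1$ triangles. The edges of these triangles that are not
parallel to the side of $K$ opposite to $z$ form a zigzag path
$E_1,\dots,E_{2q}$. The edges $E_1$ and $E_{2q}$ lie on the two sides of $K$
through $z$, and each is the $q$th edge counted from $z$. The others are
interior to $K$. Assign to the strip the $2q-1$ corners between $E_i$ and
$E_{i+1}$. Every triangle lies in three strips and gives a different corner to
each. So the strips partition the terms of \eqref{eq:a0}.

Let $E$ be an edge interior to $K$. Up to sign, the triangles in $K$ have only
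three edge vectors, $d$, $d'$ and $d''$, where $d$ is that of $E$. We take
$\delta_E\times d'$ and $\delta_E\times d''$ as the coordinates of $\delta_E$.
The edge $E$ belongs to exactly two zigzag paths. One alternates between the
directions $d$ and $d'$, and its corner terms depend on $\delta_E$ only through
$\delta_E\times d'$. The other involves only $\delta_E\times d''$. Thus each of
the two coordinates occurs in a single strip. Choosing signs successively along
the path, we can write the contribution of a strip to $a_0$ as
\begin{equation}\label{eq:1d}
|T|\sum_{i=1}^{2q-1}\Big(\mu\,(y_i^2+y_{i+1}^2)+\lambda\,(y_i-y_{i+1})^2\Big).
\end{equation}
Here $y_1$ and $y_{2q}$ are linear functions of $\delta_{E_1}$ and
$\delta_{E_{2q}}$, and $y_2,\dots,y_{2q-1}$ are rescaled coordinates that occur
in no other strip. The form \eqref{eq:1d} is tridiagonal. Its interior unknowns
are eliminated, and later recovered, in $O(q)$ operations. This costs $O(n^2)$
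for each coarse triangle.

The remaining unknowns are the vectors $\delta_E$ with $E$ contained in a
coarse edge. Give the $q$th edge along a coarse edge the label $\{q,n+1-q\}$.
The label does not depend on the end from which we count, and each strip joins
two edges with the same label. The reduced matrix therefore splits into
$\lceil n/2\rceil$ independent blocks, one for each label. In a block, each
coarse edge carries at most four scalar unknowns, and two coarse edges are
coupled only if they are sides of one coarse triangle. This coupling graph is
planar, since it can be drawn by joining the midpoints of the coarse edges.

The space $\W_p$ is a coordinate subspace, so the matrix of
$\iota_p^*A_0\iota_p$ is a principal submatrix of that of $A_0$. After the
elimination in the strips of $\Omega_p$, it splits in the same way, into blocks
whose graphs are planar and have at most $3M_p$ vertices. Nested dissection on
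each block gives the stated counts.
\end{proof}

\begin{theorem}\label{thm:cost}
Under the hypotheses of Theorem~\ref{thm:kappa}, let
$m=\min\{M,\,1+\Lambda/n^2\}$. The preconditioner $B$ can be set up in
\[
O\Big(N\Big(1+\frac{\sqrt m}{n}\Big)\Big)
\quad\text{operations, and applied in}\quad
O\Big(N\Big(1+\frac{\log(1+m)}{n}\Big)\Big).
\]
Both counts are $O(N)$ if $n^2\ge M$ or $n^4\ge\Lambda$. For a fixed $\T_H$,
they are $O(N)$ for all $n$ and $\Lambda$, with a constant that also depends
on $M$.
\end{theorem}

\begin{proof}
The set $\Omega_p$ has diameter $\lesssim\ell$, and
$\ell^2/H^2=\max\{1,\Lambda/n^2\}$. Hence $M_p\lesssim m$. Each coarse triangle
lies in $O(1)$ of the sets $\Omega_p$, so $\sum_pM_p\lesssim M$. Summing the
counts of Lemma~\ref{lem:strips} and using $nM=N/n$ gives the stated bounds for
$B_0$. The third step of Algorithm~\ref{alg} requires $2b$ applications of
$B_0$ in the set-up, and $O(N)$ operations afterwards. The other steps are
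covered by Lemma~\ref{lem:costP}. Finally, $m\le1+n^2$ if $n^2\ge M$ or
$n^4\ge\Lambda$, and always $m\le M$.
\end{proof}

When the set-up dominates, it pays to build $B$ for a smaller value of
$\lambda$.

\begin{corollary}\label{cor:work}
Under the hypotheses of Theorem~\ref{thm:kappa}, let $0<\epsilon\le1/2$.
Problem \eqref{eq:problem}, with a given load vector, can be solved to relative
error $\epsilon$ in the energy norm in
\[
O\Big(N\Big(1+\frac{\Lambda^{1/4}}{n}\Big)
\Big(1+\frac{\log(2+\Lambda)}{n}\Big)\log\frac1\epsilon\Big)
\]
operations, set-up included. If $n^2\ge M$, then $O(N\log(1/\epsilon))$
operations suffice for all $\Lambda$.
\end{corollary}

\begin{proof}
The preconditioned conjugate gradient method needs
$O(\sqrt\kappa\log(1/\epsilon))$ steps, so the last assertion follows from
Theorems~\ref{thm:kappa} and~\ref{thm:cost}. For the first, let
$\Lambda'=\min\{\Lambda,n^2\sqrt\Lambda\}$. Let $a'_{LE}$ and $B'$ be the form
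and the preconditioner for the coefficients $\mu$ and $\lambda'=\mu\Lambda'$.
Then
\[
a'_{LE}(v,v)\le a_{LE}(v,v)\le\max\{1,\sqrt\Lambda/n^2\}\,a'_{LE}(v,v).
\]
Hence $\kappa(B'A_{LE})\lesssim1+\sqrt\Lambda/n^2$, and
$O((1+\Lambda^{1/4}/n)\log(1/\epsilon))$ steps suffice. For $B'$ we have
$m\le1+\sqrt\Lambda$. By Theorem~\ref{thm:cost}, its set-up costs
$O(N(1+\Lambda^{1/4}/n))$, and each step costs $O(N(1+\log(2+\Lambda)/n))$.
\end{proof}

\section{Concluding remarks}

For the planar pure traction problem with constant coefficients, conforming
linear elements can be preconditioned uniformly in $h$ and $\lambda/\mu$ on
every quasi-uniform triangulation of a Lipschitz polygon. On uniform
refinements of a fixed triangulation the cost is linear. The discrete inf-sup
constant, and the position of singular or nearly singular vertices, do not
enter the bounds.

We have not obtained linear cost on all quasi-uniform meshes: for $n=1$ the
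counts in Theorem~\ref{thm:cost} still grow with $\min\{N,\Lambda\}$. Clamped
boundaries and three-dimensional problems are not covered. The analysis assumes
exact arithmetic, and no numerical experiments are reported.

\begin{thebibliography}{99}

\bibitem{AHLZ} J.~H. Adler, X.~Hu, Y.~Li and L.~T. Zikatanov,
\emph{Parameter-free preconditioning for nearly-incompressible linear
elasticity}, Comput. Math. Appl. 154 (2024), 39--44.

\bibitem{AGKZ} B.~Ayuso de Dios, I.~Georgiev, J.~Kraus and L.~Zikatanov,
\emph{A subspace correction method for discontinuous Galerkin discretizations
of linear elasticity equations}, ESAIM Math. Model. Numer. Anal. 47 (2013),
1315--1333.

\bibitem{BS} I.~Babu\v ska and M.~Suri, \emph{Locking effects in the finite
element approximation of elasticity problems}, Numer. Math. 62 (1992),
439--463.

\bibitem{BPX} J.~H. Bramble, J.~E. Pasciak and J.~Xu, \emph{Parallel multilevel
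preconditioners}, Math. Comp. 55 (1990), 1--22.

\bibitem{BC} J.~Brannick and D.~Cho, \emph{Auxiliary space preconditioners for
linear elasticity based on generalized finite element methods},
arXiv:1003.2475 (2010).

\bibitem{Cai} X.-C. Cai, \emph{Additive Schwarz algorithms for parabolic
convection-diffusion equations}, Numer. Math. 60 (1991), 41--61.

\bibitem{CHH} L.~Chen, J.~Hu and X.~Huang, \emph{Fast auxiliary space
preconditioners for linear elasticity in mixed form}, Math. Comp. 87 (2018),
1601--1633.

\bibitem{CW} C.~K. Chui and R.-H. Wang, \emph{Multivariate spline spaces},
J. Math. Anal. Appl. 94 (1983), 197--221.

\bibitem{DW} C.~R. Dohrmann and O.~B. Widlund, \emph{An overlapping Schwarz
algorithm for almost incompressible elasticity}, SIAM J. Numer. Anal. 47
(2009), 2897--2923.

\bibitem{FMSW} P.~E. Farrell, L.~Mitchell, L.~R. Scott and F.~Wechsung,
\emph{Robust multigrid methods for nearly incompressible elasticity using macro
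elements}, IMA J. Numer. Anal. 42 (2022); arXiv:2002.02051.

\bibitem{FZ} S.~Fu and X.~Zhong, \emph{A kernel-aware two-grid preconditioner
for cell-centered nearly incompressible elasticity}, arXiv:2609.38871 (2026).

\bibitem{HX} R.~Hiptmair and J.~Xu, \emph{Nodal auxiliary space preconditioning
in $H(\mathrm{curl})$ and $H(\mathrm{div})$ spaces}, SIAM J. Numer. Anal. 45
(2007), 2483--2509.

\bibitem{KPSZ} R.~Kyng, R.~Peng, R.~Schwieterman and P.~Zhang,
\emph{Incomplete nested dissection}, Proc. STOC 2018; arXiv:1805.09442.

\bibitem{LWC} Y.-J. Lee, J.~Wu and J.~Chen, \emph{Robust multigrid method for
the planar linear elasticity problems}, Numer. Math. 113 (2009), 473--496.

\bibitem{LRT} R.~J. Lipton, D.~J. Rose and R.~E. Tarjan, \emph{Generalized
nested dissection}, SIAM J. Numer. Anal. 16 (1979), 346--358.

\bibitem{Nep} S.~V. Nepomnyaschikh, \emph{Decomposition and fictitious domains
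methods for elliptic boundary value problems}, Fifth International Symposium on
Domain Decomposition Methods for Partial Differential Equations, SIAM, 1992,
62--72.

\bibitem{Nitsche} J.~A. Nitsche, \emph{On Korn's second inequality}, RAIRO
Anal. Num\'er. 15 (1981), 237--248.

\bibitem{Schoberl} J.~Sch\"oberl, \emph{Multigrid methods for a parameter
dependent problem in primal variables}, Numer. Math. 84 (1999), 97--119.

\bibitem{Stein} E.~M. Stein, \emph{Harmonic Analysis: Real-Variable Methods,
Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

\bibitem{Xu} J.~Xu, \emph{The auxiliary space method and optimal multigrid
preconditioning techniques for unstructured grids}, Computing 56 (1996),
215--235.

\end{thebibliography}
\end{document}
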